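# The cost of mode detection in online control of linear systems with slow hidden Markov switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how much linear-quadratic performance is lost by not knowing the switching signal of a discrete-time switched linear system. The state is measured, the noise is nondegenerate Gaussian, and the finitely many modes are stabilizable with distinct optimal gains. The hidden signal is a Markov chain whose switching probabilities are positive and proportional to $\varepsilon$. Call a switch *silent* if it leaves the closed loop under the previous optimal gain unchanged. As $\varepsilon\to0$, the optimal excess average cost has order $\varepsilon\ln(1/\varepsilon)$ if no switch is silent, and order $\sqrt\varepsilon$ otherwise. We find the exact leading term for almost all systems, and also in the silent case when each mode has at most one silent successor. A controller that alternates between mode detection and stabilization attains these values. They remain attainable for unknown modes if the switching rates are known and data confine the modes to disjoint compact sets, each with a common quadratically stabilizing gain.

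## I. Introduction

A switched linear system moves among finitely many linear modes according to a switching signal. When this signal is hidden, a controller must infer the active mode from the trajectory that it is regulating. Most guarantees for this situation concern stability. Online designs that tolerate infrequent switches appear in [3], [4], and stabilizability under hidden Markov switching is characterized in [5], [6]. Finite-time bounds for selecting a controller for a fixed unknown mode are given in [7].

Our starting point is the work of Eising, Liu, Martínez and Cortés [1], extended to noisy data in [2]. Their controller applies a precomputed gain until a Lyapunov inequality fails, and then excites the system to detect the mode. They note that a switch may pass unnoticed without harming stability, and that the excitation perturbs the state. This raises two questions. How much performance must *any* controller lose to mode detection? And should it ever search for a switch of which it has seen no sign?

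For quadratic costs and an observed Markov mode, the optimal controller follows from coupled Riccati equations [8]. A hidden mode leads to a dual control problem [9], for which no closed-form solution is known. For unknown dynamics with $S$ switches in $T$ steps, and with stabilizing gains supplied, [10] achieves regret $\sqrt{ST}$ up to logarithms. Sharp results exist for estimation without control. These include the order $\varepsilon\ln(1/\varepsilon)$ for filtering a slow chain [11], information bounds on detection delay [12], and change detection with costly observations [13], [14]. We know of no corresponding result for the optimal control cost, where the input generates the information and an undetected switch can destabilize the plant.

In this paper, we answer both questions for slow Markov switching with positive rates, Gaussian noise, and stabilizable modes with distinct optimal gains. Without silent switches, waiting for evidence is order-optimal, and each switch costs order $\ln(1/\varepsilon)$. We find the leading term under a generic condition. When a gain destabilizes another mode, its coefficient can oscillate in $\ln\ln(1/\varepsilon)$ and have no limit. With silent switches, the controller must probe spontaneously, and the excess cost has order $\sqrt\varepsilon$. We bound its coefficient explicitly, and the bounds agree when each mode has at most one silent successor. Silent switches are the switched counterpart of the closed-loop identifiability obstruction in adaptive control [15], [16].

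Section II formulates the problem and the main result, and Section III collects auxiliary results. The controller is designed in Section IV and analyzed in Section V. Section VI proves the lower bounds, and Section VII treats modes known only through data. Examples and conclusions follow in Sections VIII and IX.

## II. Problem formulation

Consider the system
$$x(t+1)=A_{\sigma(t)}x(t)+B_{\sigma(t)}u(t)+w(t),\qquad x(0)=0,$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $\sigma\in\{1,\dots,p\}$, $p\ge2$. The $w(t)$ are independent $\mathcal N(0,I)$ vectors; any nonsingular covariance reduces to this by a change of coordinates. The signal $\sigma$ is a Markov chain, independent of $w$, that moves from $i$ to $j\ne i$ with probability $\varepsilon g_{ij}$. It starts from its stationary law $\mu$, which does not depend on $\varepsilon$.

A controller chooses $u(t)$, possibly at random, from $x(0),\dots,x(t)$. Until Section VII it knows the modes and the rates. For $Q,R\succ0$, its cost is
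$$J=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\chi(t),\qquad \chi=x^\top Qx+u^\top Ru .$$

For a stabilizable mode $i$, let $P_i\succ0$ solve the algebraic Riccati equation, and set
$$H_i=R+B_i^\top P_iB_i,\qquad K_i=-H_i^{-1}B_i^\top P_iA_i,\qquad J_i=\operatorname{tr}P_i .$$

**Assumption 1 (Modes and rates).** Every mode is stabilizable, the gains $K_i$ are pairwise distinct, and $g_{ij}>0$ for all $i\ne j$.

A gain need not stabilize any mode but its own. By Lemma III.1 below, the optimal cost with an observed mode is $\bar J+O(\varepsilon)$, where $\bar J=\sum_i\mu_iJ_i$.

**Problem 1 (Cost of mode detection).** Find the behavior of $\mathcal E(\varepsilon)=\inf J-\bar J$ as $\varepsilon\to0$, where the infimum is over all controllers, and find a controller that attains it.

*Notation.* We write $L=\ln(1/\varepsilon)$, $|x|_P^2=x^\top Px$, $\Theta_i=[A_i\ B_i]$ and $z=(x,u)$. The parameter $\varepsilon$ is always sufficiently small. Positive constants $c,C$ may change between lines and do not depend on $\varepsilon$ or time. The symbol $\asymp$ denotes equality up to such constants. The $\sigma$-field $\mathcal F_t$ contains the modes, states and random choices up to time $t$.

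Define
$$F_{ij}=A_j+B_jK_i,\quad \Gamma_{ij}=F_{ij}-F_{ii},\quad D_{ij}=B_j-B_i,\quad M_{ij}=(K_i-K_j)^\top H_j(K_i-K_j),$$
and let $X_i$ solve $X_i=F_{ii}X_iF_{ii}^\top+I$. If $u=K_ix+v$, then $(\Theta_j-\Theta_i)z=\Gamma_{ij}x+D_{ij}v$.

**Definition II.1 (Silent switch).** The switch $(i,j)$, $i\neq j$, is *silent* if $\Gamma_{ij}=0$, and *visible* otherwise.

For a visible switch, consider the process obtained by keeping the old gain,
$$y(t+1)=F_{ij}y(t)+w(t),\qquad y(0)\sim\mathcal N(0,X_i).\tag{1}$$
Let $\mathcal I(t)=\frac12\sum_{s<t}|\Gamma_{ij}y(s)|^2$ and $N(\ell)=\min\{t:\mathcal I(t)\ge\ell\}$. Set
$$\Phi_{ij}(\ell)=\sum_{t<N(\ell)}|y(t)|^2_{M_{ij}},\qquad \Psi_{ij}(\ell)=\mathbb E\Phi_{ij}(\ell).$$
Thus $\Psi_{ij}(\ell)$ is the loss incurred while $\ell$ units of information accumulate.

For a silent switch, $D_{ij}\neq0$ because the modes differ. Subtracting the Riccati identities of the two modes at $u=K_ix$ gives
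$$P_i-P_j=M_{ij}+F_{ii}^\top(P_i-P_j)F_{ii}.\tag{2}$$
Hence $P_i\succeq P_j$ and $\Delta_{ij}:=J_i-J_j=\operatorname{tr}(M_{ij}X_i)>0$. Set
$$\iota_{ij}=\max_{|v|_{H_i}=1}\tfrac12|D_{ij}v|^2,\qquad \gamma_{ij}=2\sqrt{g_{ij}\Delta_{ij}/\iota_{ij}} .$$
Here $\iota_{ij}$ is the information gained per unit of probing cost. For all other pairs, put $\gamma_{ij}=0$.

**Theorem II.2 (Cost of mode detection).** Under Assumption 1, the following hold as $\varepsilon\to0$.

(i) If no switch is silent, then $\mathcal E(\varepsilon)\asymp\varepsilon L$. If moreover $F_{i1},\dots,F_{ip}$ are pairwise distinct for each $i$, then
$$\mathcal E(\varepsilon)=(1+o(1))\,\varepsilon\sum_{i\ne j}\mu_ig_{ij}\Psi_{ij}(L).\tag{3}$$

(ii) If some switch is silent, then
$$\sum_i\mu_i\Big(\sum_j\gamma_{ij}^2\Big)^{1/2}-o(1)\le\frac{\mathcal E(\varepsilon)}{\sqrt\varepsilon}\le\sum_{i,j}\mu_i\gamma_{ij}+o(1).\tag{4}$$
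The two coefficients agree if each mode has at most one silent successor.

For $p=2$, the theorem always gives the exact leading term. For any $p$, the hypotheses of (3) hold for Lebesgue-almost all modes. Indeed, each equality $F_{ij}=F_{ik}$ with $j\neq k$ is a proper affine constraint on a mode other than $i$. Also, the optimal gain is a nonconstant analytic function on the connected, full-measure set of stabilizable pairs.

## III. Auxiliary results

We repeatedly use that, if $F$ is Schur and $x(t+1)=Fx(t)+f(t)$, then
$$\sum_{t\le k}|x(t)|^2\le C\Big(|x(0)|^2+\sum_{t<k}|f(t)|^2\Big).\tag{5}$$
Define the *regret* $r(t)=|u(t)-K_{\sigma(t)}x(t)|^2_{H_{\sigma(t)}}$, and let $V(t)=|x(t)|^2_{P_{\sigma(t)}}$.

**Lemma III.1 (Cost identity).** For any initial condition and any causal input with finite expected stage costs,
$$\Big|\sum_{t<T}\mathbb E[\chi(t)-J_{\sigma(t)}-r(t)]+\mathbb EV(T)-\mathbb EV(0)\Big|\le C\varepsilon\sum_{t<T}(1+\mathbb E\chi(t)).$$

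*Proof.* Completing the square gives
$$\chi(t)+\mathbb E\big[|x(t+1)|^2_{P_{\sigma(t)}}\mid\mathcal F_t\big]-V(t)=J_{\sigma(t)}+r(t).$$
Replacing $P_{\sigma(t)}$ by $P_{\sigma(t+1)}$ changes the expectation by at most $C\varepsilon\,\mathbb E|x(t+1)|^2\le C\varepsilon(1+\mathbb E\chi(t))$. Sum over $t$. ∎

Let $\phi_j(t)=-\frac12|x(t+1)-\Theta_jz(t)|^2$ be the log-likelihood of mode $j$. When $\sigma(t)=j$, we have $\phi_j-\phi_k=\frac12|e|^2+e^\top w$ with $e=(\Theta_j-\Theta_k)z$.

**Lemma III.2 (Likelihood ratios).** Let $e(t)$ be $\mathcal F_t$-measurable, and set
$$\mathcal I(t)=\tfrac12\sum_{s<t}|e(s)|^2,\qquad\Lambda(t)=\mathcal I(t)+\sum_{s<t}e(s)^\top w(s).$$

(i) With probability at least $1-2\exp(-L^{1/3})$, we have $|\Lambda(t)-\mathcal I(t)|\le L^{-1/3}\mathcal I(t)+L^{2/3}$ for all $t$.

(ii) If $\mathbb P(|e(t)|\ge c_0\mid\mathcal F_{t-1})\ge c_0>0$ for all $t\ge1$, then $\mathbb Ee^{-\mathcal I(t)/4}$ and $\mathbb Ee^{-\Lambda(t)/4}$ are at most $Ce^{-ct}$.

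*Proof.* For real $\alpha$, the process $Z_\alpha=\exp(\alpha(\Lambda-\mathcal I)-\alpha^2\mathcal I)$ is a positive martingale. Its maximal inequality with $\alpha=\pm L^{-1/3}$ gives (i). The first bound in (ii) follows by successive conditioning. The second follows from $e^{-\Lambda/4}=(Z_{-1/2}\,e^{-\mathcal I/4})^{1/2}$ and Cauchy–Schwarz. ∎

Given $\mathcal F_{t-1}$, the state $x(t)$ is Gaussian with covariance $I$. So the hypothesis of (ii) holds if $e(t)-\Gamma x(t)$ lies in a fixed finite set for some $\Gamma\ne0$. If $e$ is defined only up to a stopping time, we continue it by a fixed unit vector.

**Lemma III.3 (Cost of a visible switch).** Fix a visible switch and omit its indices.

(i) For $\ell\ge1$,
$$\mathbb P(N(\ell)>t\mid y(0))\le Ce^{\ell/4-ct},\qquad \mathbb E[\Phi(\ell)^2\mid y(0)]\le C(\ell+|y(0)|^2)^2 .$$
Moreover, $\Psi(\ell)\asymp\ell$ for large $\ell$.

(ii) $\lim_{\eta\downarrow0}\limsup_{\ell\to\infty}[\Psi((1+\eta)\ell)-\Psi(\ell)]/\ell=0$.

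*Proof.* (i) The tail bound follows from Lemma III.2(ii). Write $N=N(\ell)$. Since $y(t+1)=F_{ii}y+\Gamma y+w$ and $\mathcal I(N-1)<\ell$, inequality (5) yields
$$\sum_{t<N}|y(t)|^2\le C\Big(|y(0)|^2+\ell+\sum_{t<N}|w(t)|^2\Big).\tag{6}$$
The last sum has conditional $L^2$ norm at most $C\sum_t\mathbb P(N>t\mid y(0))^{1/2}\le C\ell$. This proves the upper bounds.

The event $\{t<N\}$ depends only on $y(0),\dots,y(t-1)$, so $\Psi(\ell)\ge\operatorname{tr}(M)\,\mathbb EN$. Applying (5) to $y(t+1)=F_{jj}y+B_j(K_i-K_j)y+w$ gives
$$\ell\le C\,\mathbb E\sum_{t<N}|y(t)|^2\le C(1+\Psi(\ell)+\mathbb EN)\le C(1+\Psi(\ell)).$$

(ii) Let $N'=N((1+\eta)\ell)$, and let $\varrho$ be the spectral radius of $F=F_{ij}$.

Suppose $\varrho\le1$. Restarting (6) and the tail bound at time $N$ gives
$$\Psi((1+\eta)\ell)-\Psi(\ell)\le C(1+\eta\ell+\mathbb E|y(N)|^2).$$
For each $\delta>0$ there is $k\geq1$ such that $|F^ky|^2\le\delta\sum_{s<k}|F^sy|^2$ for all $y$. Otherwise $\det\sum_{s<k}(F^s)^\top F^s$ would grow exponentially, although $\|F^s\|$ grows at most polynomially. Consequently, on $\{N\ge k\}$,
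$$|y(N)|^2\le4\delta\sum_{t<N}|y(t)|^2+C_k\max_{t<N}|w(t)|^2 .$$
The maximum has expectation at most $(C\,\mathbb EN)^{1/2}\le C\sqrt\ell$, and the event $\{N<k\}$ contributes at most $C_k$. Since $\delta$ is arbitrary, $\mathbb E|y(N)|^2=o(\ell)$, as required.

Suppose $\varrho>1$. By the Jordan form, $\mathbb E|y(t)|^2\asymp t^\alpha\varrho^{2t}$ for some $\alpha\ge0$. The mean $a_t=\mathbb E\mathcal I(t)$ has the same order, because stability of $F_{ii}$ gives $\mathbb E|y(t)|^2\le C(1+a_t)$. Put $\mathcal I=0$ at negative times, and fix $k$ with $a_{t-k}\le a_t/2$ for all $t\geq1$.

Now $\mathcal I(t)-\mathcal I(t-k)$ is a nonnegative quadratic form in standard Gaussian variables, with rank at most $kn$ and trace at least $a_t/2$. Hence the form $\mathcal I(t)$ has an eigenvalue at least $ca_t$. Conditioning on the other eigendirections,
$$\mathbb P(\ell\le\mathcal I(t)<(1+\eta)\ell)\le C\sqrt{\eta\ell/a_t}.$$
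Sum this over the $t$ with $a_t\ge\sqrt\eta\,\ell$, and apply Markov's inequality at the last earlier time. This gives $\mathbb P(N'\ne N)\le C\eta^{1/4}$. Part (i) and Cauchy–Schwarz finish the proof. ∎

## IV. Switched controller design

We keep the two-phase architecture of [1]. The trigger becomes a likelihood test, and the stabilization phase includes occasional weak probes.

### A. Initialization step

Compute $K_i$ and $P_i$, and choose $\lambda_0<\lambda<1$ such that $|F_{ii}x|_{P_i}\le\lambda_0|x|_{P_i}$ for all $i$ and $x$. Fix an amplitude $a\in(0,1]$. For each silent switch, let $v_{ij}$ attain the maximum that defines $\iota_{ij}$.

A *test* for $(i,j)$ applies $u=K_ix+av_{ij}$ until the sum of $\phi_j-\phi_i$ over the test is negative. Separating one-sided tests by idle periods is an idea from data-efficient change detection [13].

**Lemma IV.1 (Efficiency of weak tests).** Let $k_{ij}$ be the expected regret of a test under constant mode $i$. Let $\beta_{ij}$ be the probability that it never stops under constant mode $j$. Then $\beta_{ij}>0$, and $\iota_{ij}k_{ij}/\beta_{ij}\to1$ as $a\to0$.

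*Proof.* Under mode $i$, the increments $\zeta$ of the sum are independent $\mathcal N(-a^2\iota_{ij},2a^2\iota_{ij})$ variables. Let $\nu$ be the duration and $-Y$ the final sum. Wald's identity and a change of measure give
$$\mathbb EY=a^2\iota_{ij}\mathbb E\nu=\iota_{ij}k_{ij},\qquad \beta_{ij}=1-\mathbb Ee^{-Y}>0 .$$
Hence $\mathbb EY-\frac12\mathbb EY^2\le\beta_{ij}\le\mathbb EY$. Since $Y$ is at most the magnitude of the last increment, for each $\eta>0$,
$$\mathbb EY^2\le\eta\,\mathbb EY+\mathbb E\nu\;\mathbb E[\zeta^2;|\zeta|>\eta]=(\eta+o(1))\,\mathbb EY\quad\text{as }a\to0.\qquad∎$$

The test for $(i,j)$ will be started with probability
$$q_{ij}=\beta_{ij}^{-1}\sqrt{\varepsilon g_{ij}\Delta_{ij}\iota_{ij}}\tag{7}$$
per step. Until the end of Section V, $a$ is fixed and constants may depend on it.

### B. Mode detection phase

This phase starts from an index $k$ and applies $u=K_kx+\xi$, where $\xi$ is drawn afresh and uniformly from the unit ball. Whenever $|x(t+1)|_{P_k}>\lambda|x(t)|_{P_k}$, the index advances cyclically. Such cycling goes back to [17]; see also [18].

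The phase ends at the first time, after at least $d=\lceil\sqrt L\rceil$ steps, at which $|x|^2\le L$. Its output is the mode with the largest likelihood over the first $d$ steps. The system may switch during the phase.

**Lemma IV.2 (Properties of the mode detection phase).** Suppose the phase starts in state $x$, with index $k$ and active mode $\sigma$. Conditionally on the past:

(i) the sum of $1+|x(t)|^2$ over the phase has expectation at most $C(d+|x|^2)$;

(ii) the expected regret is at most $C(d+|x|^2/L+|x|^2\mathbf 1_{k\ne\sigma})$;

(iii) the output differs from the mode active at the end with probability at most $Ce^{-cd}+C\varepsilon(d+|x|^2)$.

*Proof.* Let $W=b^{(\sigma-k)\bmod p}|x|_{P_k}$, evaluated at the current mode, index and state. For a large constant $b$, every step without a switch satisfies
$$W(t+1)\le\lambda W(t)+C(1+|w(t)|).\tag{8}$$
This is immediate if the index stays. If it advances from $k\ne\sigma$, the exponent drops by one, which compensates for the growth of the state. If it advances from $k=\sigma$, then $(\lambda-\lambda_0)|x(t)|_{P_k}\le|w(t)+B_k\xi|_{P_k}$, and therefore
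$$|x(t+1)|\le C(1+|w(t)|).\tag{9}$$

A switch multiplies $W$ by at most $b^p$ and has probability at most $C\varepsilon$. Thus $\mathbb E[W(t+1)^2\mid\mathcal F_t]\le(1-c)W(t)^2+C$. Let $N$ be the length of the phase. Optional stopping gives
$$\mathbb E\sum_{t<N}|x(t)|^2\le C(|x|^2+\mathbb EN),\qquad\text{while}\quad N\le d+L^{-1}\sum_{t<N}|x(t)|^2 .$$
Combining these, first for truncations of $N$, proves (i) and $\mathbb EN\le C(d+|x|^2/L)$.

Part (i) implies (ii) when $k\ne\sigma$. If $k=\sigma$, then $r\le C$ until the index first advances or the system switches. By (8) and (9), the regret before the first switch is at most $C\sum_{t<N}(1+|w(t)|^2)$, which has expectation at most $C\,\mathbb EN$. By the argument for (i), the regret after the first switch has expectation at most
$$C\varepsilon\,\mathbb E\sum_{t<N}(d+|x(t)|^2)\le C\varepsilon d(d+|x|^2).$$
This proves (ii).

A switch occurs with probability at most $C\varepsilon\,\mathbb EN$. Without one, apply Lemma III.2(ii) to each competing mode. Its hypothesis holds because of $\xi$ if the input matrices differ, and because of $w$ otherwise. This proves (iii). ∎

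### C. Stabilization phase

Given the output $i$ of the detection phase, the controller applies $K_i$ and monitors the classical Shiryaev–Roberts statistics $S_j$. The constant $\kappa\ge1$ below is fixed in Section V.

**Algorithm 1 (Switched controller).** Start with any index $k$ and repeat:

1. Run the mode detection phase from $k$, and call its output $i$.
2. Set $S_j=0$ for all $j\ne i$, with no test running.
3. At each instant of the stabilization phase:
   - If no test is running, start the test for a silent $(i,j)$ with probability $q_{ij}$. These choices are mutually exclusive.
   - Apply the test input if a test is running, and $u=K_ix$ otherwise.
   - Observe $x(t+1)$ and update $S_j\leftarrow(S_j+1)e^{\phi_j(t)-\phi_i(t)}$.
   - If $\max_jS_j\ge L/\varepsilon$ or $|x(t+1)|^2>\kappa L$, raise an *alarm*: set $k=\arg\max_jS_j$ and return to Step 1.

At every instant of a stabilization phase, $|x|^2\le\kappa L$ and hence $r\le CL$. An instant is *matched* if $\sigma=i$. A *mismatch interval of type $(i,j)$* is a maximal run of instants of the phase with $\sigma=j\ne i$.

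**Lemma IV.3 (Cost of a mismatch).** Suppose an interval of type $(i,j)$ starts in state $x$. Conditionally on the past:

(i) If $(i,j)$ is visible, its expected length is at most $CL$ and its expected regret is at most $CL^2$. If no switch is silent, then for fixed $\eta\in(0,1)$ its expected regret is at most
$$\mathbb E[\Phi_{ij}((1+\eta)L)\mid y(0)=x]+o(1)\le CL .$$

(ii) If $(i,j)$ is silent, its expected length is at most $C/\sqrt\varepsilon$ and its expected regret is at most $\Delta_{ij}/(q_{ij}\beta_{ij})+CL^3$.

*Proof.* Further switches only shorten the interval, so we freeze $\sigma=j$. Count time from the start of the interval, and let $N$ be its length.

(i) Let $\Lambda(t)=\sum_{s<t}(\phi_j-\phi_i)(s)$. Since $S_j\ge e^{\Lambda(t)}$ after $t\ge1$ steps, $N>t$ implies $\Lambda(t)<L+\ln L$. Lemma III.2(ii) gives $\mathbb P(N>t)\le Ce^{L/2-ct}$, so $\mathbb EN^2\le CL^2$. The first two claims follow.

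Without silent switches, the state follows the recursion in (1). On the event of Lemma III.2(i), we have $\mathcal I(N-1)<(1+\eta)L$, so the regret is at most $\Phi_{ij}((1+\eta)L)$. Off this event it is at most $CLN$, which contributes $o(1)$ by Cauchy–Schwarz.

(ii) Call an instant *free* if no test is running when it begins. At each free instant, with probability $q_{ij}\beta_{ij}$, a test starts that continues until an alarm. So the expected number of free instants is at most $1/(q_{ij}\beta_{ij})$, and the expected number of tests is at most $C$.

The sum of any test is a random walk with fixed nondegenerate Gaussian increments. It stays in $[0,L+\ln L]$ while the test runs. Its expected remaining duration is therefore at most $CL^2$ from any starting point. This bounds $\mathbb EN$.

Outside tests, (2) gives
$$r(t)=\Delta_{ij}+|x(t)|^2_{P_i-P_j}-\mathbb E\big[|x(t+1)|^2_{P_i-P_j}\mid\mathcal F_t\big].$$
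During tests, this identity holds with error at most $CL$. Summing and using $P_i\succeq P_j$ bounds the regret. ∎

## V. Cost analysis of the closed-loop system

**Theorem V.1 (Performance guarantee).** Let Assumption 1 hold and let $\kappa$ be sufficiently large. For any initial mode and any $|x(0)|^2\le L$, Algorithm 1 satisfies $\sum_{t<T}\mathbb Er(t)\le\rho^+T+C_\varepsilon$ for all $T$, where:

(i) $\rho^+=O(\varepsilon L)$ if no switch is silent;

(ii) $\rho^+=\varepsilon\sum_{i\ne j}\mu_ig_{ij}\Psi_{ij}(L)+o(\varepsilon L)$ under the hypotheses of (3);

(iii) $\rho^+=\frac{\sqrt\varepsilon}{2}\sum_{(i,j)\text{ silent}}\mu_i\gamma_{ij}(1+\iota_{ij}k_{ij}/\beta_{ij})+o(\sqrt\varepsilon)$ if some switch is silent.

*Proof.* We count phases and intervals that begin before $T$, and charge their full regret. We omit additive terms that are bounded uniformly in $T$ and the initial condition.

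An alarm at time $t+1$ has $|x(t+1)|^2\le C(L+|w(t)|^2)$. For large $C'$, we have $\mathbb E[|w|^2;|w|^2>C'L]\le\varepsilon^2$. When summing the bounds of Lemma IV.2, we may thus replace $|x|^2$ by $CL$, at a total error $C\varepsilon^2T$.

*Step 1: Counting alarms.* Call an alarm *false* if its stabilization phase was matched throughout. As long as a phase has been matched, $\sum_jS_j$ increases by $p-1$ per step in conditional mean. So the statistics cause at most $p\varepsilon T/L$ false alarms in expectation.

During such a phase, $|x(t)|\le C\sqrt L+C\sum_{s<t}\lambda^{t-s}|w(s)|$. The sum has Gaussian tails uniformly in $t$. For large $\kappa$, the state threshold therefore causes at most $\varepsilon^2T$ false alarms in expectation.

Let $n_d$ and $n_m$ be the expected numbers of detection phases and mismatch intervals. We have shown that $n_d\le n_m+o(\varepsilon)T$. A mismatch interval starts at a switch or after a wrong output. By Lemma IV.2(iii), $n_m\le C\varepsilon T+o(1)n_d$. Hence $n_d,n_m\le C\varepsilon T$.

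Without silent switches, matched instants have zero regret. Lemmas IV.2 and IV.3 now prove (i).

*Step 2: Regular intervals.* Call a mismatch interval *regular* if its phase has at least $\lceil L\rceil$ earlier instants, all matched. Every other interval is of one of three kinds:

- It follows a wrong output. The expected count is $o(\varepsilon)T$.
- It starts at a switch within the first $\lceil L\rceil$ instants of its phase. The expected count is at most $C\varepsilon Ln_d$.
- Its predecessor in the same phase ended by a switch. By Lemma IV.3, the expected number of intervals that end by a switch is at most $C\sqrt\varepsilon\,n_m$.

So irregular intervals number $o(\varepsilon)T$ in expectation. Regular intervals of type $(i,j)$ number at most $\varepsilon\mu_ig_{ij}T$.

*Step 3: Proof of (iii).* Detection phases and visible mismatches contribute $O(\varepsilon L^2)T$. So do the matched remainders of tests that are running when the system switches back to $i$. For each silent $(i,j)$, tests started at matched instants and intervals of type $(i,j)$ together contribute at most
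$$\mu_i\Big(q_{ij}k_{ij}+\frac{\varepsilon g_{ij}\Delta_{ij}}{q_{ij}\beta_{ij}}\Big)T+o(\sqrt\varepsilon)T .$$
Substituting (7) proves (iii).

*Step 4: Mismatch intervals in (ii).* Let $\mathcal A_s$ be the event that instant $s-1$ lies in a stabilization phase with gain $K_i$, which has so far had at least $h=\lceil L\rceil$ instants, all matched. Given this event, $x(s)$ and the statistics, a switch to $j$ at time $s$ has probability $\varepsilon g_{ij}$. On $\mathcal A_s$,
$$x(s)=F_{ii}^hx(s-h)+\sum_{t<h}F_{ii}^tw(s-1-t),\qquad |x(s-h)|^2\le\kappa L .$$
For any such $x(s-h)$, the right-hand side is within total variation $o(1)$ of $\mathcal N(0,X_i)$. Thus, for bounded $f\ge0$,
$$\mathbb E[f(x(s));\mathcal A_s]\le\mathbb P(\sigma(s-h)=i)\big(\mathbb Ef(y(0))+o(1)\sup f\big).\tag{10}$$
By Lemma IV.3(i) and Step 2, the mismatch intervals contribute at most
$$\varepsilon T\sum_{i\neq j}\mu_ig_{ij}\Psi_{ij}((1+\eta)L)+o(\varepsilon L)T.$$
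Lemma III.3(ii) removes $\eta$.

*Step 5: Detection phases in (ii).* Since $d=o(L)$, Lemma IV.2(ii) reduces the claim to showing that only $o(\varepsilon)T$ phases start with a wrong index, in expectation. By Steps 1 and 2, it suffices to consider alarms that end a regular interval.

Let such an interval, of type $(i,j)$, start at time $s$. On $\mathcal A_s$, each $S_k(s)$ is a sum of terms $e^{-\Lambda}$ over windows of distinct lengths, with $e=-\Gamma_{ik}x$. Lemma III.2(ii) and subadditivity of the fourth root give $\mathbb E[S_k(s)^{1/4};\mathcal A_s]\le C$. After $t$ steps of the interval, for $k\ne i,j$,
$$\frac{S_k}{S_j}\le S_k(s)Y_0+\sum_{t'<t}Y_{t'},\qquad -\ln Y_{t'}=\sum_{[s,s+t')}(\phi_j-\phi_i)+\sum_{[s+t',s+t)}(\phi_j-\phi_k).$$
Since $F_{ij}$ differs from both $F_{ii}$ and $F_{ik}$, Lemma III.2(ii) applies to each $Y_{t'}$. Hence the probability that the interval starts at $s$ and has $S_k\ge S_j$ after $t$ steps is at most $C\varepsilon(1+t)e^{-ct}$.

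The sum of these bounds over $t\ge t_0$ is an arbitrarily small multiple of $\varepsilon$ when $t_0$ is large. On the other hand, $x(s)$ and $S_k(s)$ are tight on $\mathcal A_s$, by (10) and the moment bound, while both thresholds diverge. So the probability that the interval starts at $s$ and raises an alarm within $t_0$ steps is $o(\varepsilon)$, uniformly in $s$. This proves (ii). ∎

By Lemma III.1, uniformly over these initial conditions,
$$\sum_{t<T}\mathbb E\chi(t)\le J^+T+C_\varepsilon,\qquad J^+=\bar J+\rho^++O(\varepsilon).\tag{11}$$
This proves the upper bounds of Theorem II.2. For (4), let $a\to0$ after $\varepsilon\to0$ and use Lemma IV.1.

## VI. Lower bounds for arbitrary controllers

A good controller deviates little from $K_i$ while mode $i$ persists. It therefore also deviates little after a switch, until the likelihood ratio is large. This is the change-of-measure principle of quickest detection [12], applied here to the input.

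### A. Comparing a switch with no switch

We may restrict attention to controllers with $J-\bar J\le C\varepsilon L$ in case (i), and $J-\bar J\le C\sqrt\varepsilon$ in case (ii). All estimates below are uniform over them.

Finite cost implies $\liminf_T\mathbb EV(T)<\infty$. By Lemma III.1, we can fix $T\ge\varepsilon^{-2}$ such that
$$\rho:=\frac1T\sum_{t<T}\mathbb Er(t)\le J-\bar J+C\varepsilon,\qquad\frac1T\sum_{t<T}\mathbb E|x(t)|^2\le C .$$

Choose a window length $\tau=o(1/\varepsilon)$, and draw $s$ uniformly from $\{\tau,\dots,T-\tau\}$. Let $\mathbb P^{ij}$ be the law conditioned on $\sigma=i$ in $[s-\tau,s)$ and $\sigma=j$ in $[s,s+\tau)$, with time shifted so that $s=0$. The conditioning event has probability $(1-o(1))\mu_i$ if $j=i$, and $(1-o(1))\varepsilon\mu_ig_{ij}$ otherwise.

The observations up to $x(0)$ have the same law under $\mathbb P^{ij}$ and $\mathbb P^{ii}$. For $0\le t\le\tau$, the likelihood ratio of the observations up to $x(t)$ is $e^{\Lambda(t)}$, where $\Lambda(t)=\sum_{[0,t)}(\phi_j-\phi_i)$. Given $\ell>0$, let $\theta$ be the first time $t\geq0$ with $\Lambda(t)>\ell$, capped at $\tau$.

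Write $v=u-K_ix$. For $-\tau\le t<\tau$, we have $\mathbb E^{ii}|v(t)|^2\le C\rho$ and $\mathbb E^{ii}|x(t)|^2\le C$. Changing measure on $\{t<\theta\}$ gives
$$\mathbb E^{ij}\sum_{t=-\tau}^{\theta-1}|v(t)|^2\le C\tau e^\ell\rho .\tag{12}$$

In the original time, define $h_i$ by
$$\mu_ih_i=\frac1T\sum_{\tau\le t<T}\mathbb E\big[r(t);\ \sigma=i\text{ on }[t-\tau,t]\big].$$
Then $\mathbb E^{ii}r(t)\le(1+o(1))h_i$ for $0\le t<\tau$. The instants counted by the $h_i$ are disjoint from the post-switch windows, and these windows are disjoint from each other. Therefore
$$\rho\ge\sum_i\mu_ih_i+(1-o(1))\,\varepsilon\sum_{i\ne j}\mu_ig_{ij}\,\mathbb E^{ij}\sum_{0\le t<\theta}r(t).\tag{13}$$

### B. Visible switches

*Proof of the lower bound in Theorem II.2(i).* Take $\tau=\lceil L^2\rceil$ and $\ell=L-4\ln L$. The right-hand side of (12) is then $O(1/L)$.

Under $\mathbb P^{ij}$, let $x'$ equal $x$ up to time $\theta$ and follow the recursion in (1) afterwards. Compare it with the process that starts from $x(-\tau)$ and has $v=0$ throughout. By the chain rule and (12), the relative entropy of the first law with respect to the second is $O(1/L)$.

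At time $0$, the second process is within total variation $o(1)$ of $\mathcal N(0,X_i)$. By Pinsker's inequality, $(x'(t))_{t\ge0}$ is therefore within total variation $o(1)$ of the process (1).

Fix $\eta\in(0,1)$. Let $N'$ and $\Phi'$ be the functionals $N((1-\eta)L)$ and $\Phi_{ij}((1-\eta)L)$ evaluated on $x'$. With probability $1-o(1)$, we have $N'\le\tau$, $\sum_{0\le t<\theta}|v(t)|^2\le1$, and the estimate of Lemma III.2(i) for $\Lambda$.

On this event, $\theta\ge N'$. Otherwise $\theta<\tau$, and
$$\ell<\Lambda(\theta)\le(1+L^{-1/3})\big(\sqrt{(1-\eta)L}+C\big)^2+L^{2/3},$$
which is false for large $L$.

Since $r=|v+(K_i-K_j)x|^2_{H_j}$, on the same event and for any fixed $b$,
$$\sum_{0\le t<\theta}r(t)\ge\min(\Phi',bL)-C\sqrt{bL}.$$
The total variation bound and Lemma III.3(i) now give
$$\mathbb E^{ij}\sum_{0\le t<\theta}r(t)\ge\Psi_{ij}((1-\eta)L)-CL/b-o(L).$$
Insert this in (13). Then let $b\to\infty$ and $\eta\to0$, using Lemma III.3. ∎

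### C. Silent switches

*Proof of the lower bound in Theorem II.2(ii).* Fix $b\geq1$, and take $\tau=\lceil b/\sqrt\varepsilon\rceil$ and $\ell=L/4$. The right-hand side of (12) is then $o(\tau)$. Let $(i,j)$ be silent.

We first bound the delay. For $k<\tau$, the observations up to time $k$ have relative entropy
$$\mathrm{KL}(\mathbb P^{ii}\,\|\,\mathbb P^{ij})=\tfrac12\sum_{0\le t<k}\mathbb E^{ii}|D_{ij}v(t)|^2\le(1+o(1))\,k\iota_{ij}h_i=O(1).$$
The martingale maximal inequality gives $\mathbb P^{ii}(\theta>k)\ge1-e^{-\ell}$. Data processing for the event $\{\theta>k\}$ bounds the relative entropy below by $-(1-e^{-\ell})\ln\mathbb P^{ij}(\theta>k)-o(1)$. Hence, uniformly in $k$,
$$\mathbb P^{ij}(\theta>k)\ge(1-o(1))\,e^{-k\iota_{ij}h_i}.$$
Summing over $k$ and using $1-e^{-y}\ge y/(1+y)$, we obtain
$$\mathbb E^{ij}\theta\ge\frac{1-o(1)}{\iota_{ij}h_i+1/\tau}.\tag{14}$$

Next we convert delay into regret. Write $x=x^\circ+\tilde x$, where $x^\circ(0)=0$ and $x^\circ(t+1)=F_{ii}x^\circ+w$. Then $\tilde x(t+1)=F_{ii}\tilde x+B_jv$. By (5), for $\eta\in(0,1)$,
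$$\sum_{0\le t<\theta}r(t)\ge(1-\eta)\sum_{0\le t<\theta}|x^\circ(t)|^2_{M_{ij}}-C_\eta\Big(|x(0)|^2+\sum_{0\le t<\theta}|v(t)|^2\Big).$$
The last term has expectation $o(\tau)$. The ergodic theorem and bounded convergence give
$$\mathbb E\max_{0\le k\le\tau}\Big(k\Delta_{ij}-\sum_{0\le t<k}|x^\circ(t)|^2_{M_{ij}}\Big)=o(\tau).$$
So the expected regret before $\theta$ is at least $(1-\eta)\Delta_{ij}\mathbb E^{ij}\theta-o(\tau)$.

Put $h_i'=h_i+1/(\tau\iota_{\min})$, where $\iota_{\min}$ is the smallest $\iota_{ij}$ over the silent switches. Equations (13) and (14) yield
$$\rho\ge\sum_i\mu_i\Big(h_i'+\frac{(1-\eta)\,\varepsilon\sum_j\gamma_{ij}^2}{4h_i'}\Big)-\frac{C\sqrt\varepsilon}{b}-o(\sqrt\varepsilon).\tag{15}$$
Minimize over $h_i'>0$, and let $b\to\infty$ and $\eta\to0$. ∎

**Remark VI.1 (On spontaneous probing).** Suppose mode $i$ has a silent successor. For large $b$, (15) forces $h_i\ge c\sqrt\varepsilon$ for every controller of optimal order. Such a controller must deviate from the correct gain even long after the last switch.

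## VII. Modes known only through data

We now return to unknown modes.

**Assumption 2 (Initialization data).** Each $\Theta_i$ lies in a known compact set $\Sigma_i$, and these sets are pairwise disjoint. There are known $K_i^0$, $P_i^0\succ0$ and $\lambda_0<1$ such that $|(A+BK_i^0)x|_{P_i^0}\le\lambda_0|x|_{P_i^0}$ for all $x$ and all $[A\ B]\in\Sigma_i$.

The informative and pairwise incompatible data of [1] provide exactly this, once a bound on the norms of the modes is known. They need not identify any mode.

**Theorem VII.1 (Data-driven performance).** Let Assumption 2 hold and let the rates $g_{ij}$ be positive. For each small $\varepsilon$, there is a controller that uses only these data, $Q$, $R$, $\varepsilon$ and the rates, with the following property. For every $\Theta\in\Sigma:=\prod_i\Sigma_i$ satisfying Assumption 1, Theorem II.2 holds with $\mathcal E(\varepsilon)$ replaced by the excess cost $J-\bar J$ of this controller.

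*Proof.* The lower bounds apply to all controllers, so it suffices to achieve $J\le J^+$ with $J^+$ as in (11). Fix $\varepsilon$. Constants in the construction may depend on $\varepsilon$ and $\Sigma$, but not on $\Theta$.

*Episodes.* To *recover* means to run the mode detection phase with $K_i^0,P_i^0$ and ignore its output. Lemma IV.2(i) holds uniformly on $\Sigma$. Episode $k$ starts in the ball $|x|^2\le L$ and has four parts:

1. Run a policy $\pi_k$ for $\tau_k$ steps, with $\tau_k$ independent and uniform on $\{T_k,\dots,2T_k\}$.
2. Recover.
3. Apply two inputs drawn uniformly from the unit ball, and record the second transition $(z_k,x_k^+)$.
4. Recover.

If part 1 ends in state $x$, then parts 2–4 cost at most $C_1(1+|x|^2)$ in expectation.

*Estimation.* Let $\sigma_k$ be the mode of the recorded transition. Following the product construction of [19], consider
$$f_k(\Theta')=\mathbf 1_{|z_k|\le1}\prod_l|\Theta_{\sigma_k}z_k-\Theta'_lz_k|^2 .$$
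This is a polynomial in $\Theta_{\sigma_k}z_k$, the conditional mean of $x_k^+$. Replace its monomials by the corresponding Hermite polynomials of $x_k^+$. The result $\hat f_k(\Theta')$ is an observable, unbiased estimate. It is a polynomial in $\Theta'$ of fixed degree, and its coefficients have bounded variance.

Given the earlier episodes, $(\sigma_k,z_k)$ has density at least $c$ on $\{1,\dots,p\}\times\{|z|\le1\}$. Thus the conditional mean of $\hat f_k(\Theta')$ vanishes at $\Theta'=\Theta$ and is at least $c\,\mathcal D(\Theta,\Theta')$, where
$$\mathcal D(\Theta,\Theta')=\sum_i\int_{|z|\le1}\prod_l|(\Theta_i-\Theta'_l)z|^2\,dz .$$
Because the sets $\Sigma_i$ are disjoint, this continuous function vanishes on $\Sigma^2$ only when $\Theta'=\Theta$.

Let $\hat\Theta_k$ minimize $\sum_{l<k}\hat f_l$ over a finite $1/k$-net of $\Sigma$. The martingale variance bound, applied to each coefficient, gives $\mathbb E\mathcal D(\Theta,\hat\Theta_k)\le C/\sqrt k$. By compactness, $\mathbb E\|\hat\Theta_k-\Theta\|\le\delta_k$ for a sequence $\delta_k\to0$. This sequence does not depend on $\Theta$, the policies or the $T_k$.

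*Planning.* Let $\tau$ be uniform on $\{T,\dots,2T\}$. For a policy $\pi$ with $|u|\le T(1+|x|)$, define
$$\mathcal J_T(\pi,\Theta')=\frac1{\mathbb E\tau}\ \sup_{|x(0)|^2\le L,\ \sigma(0)}\mathbb E_{\Theta'}\Big[\sum_{t<\tau}\chi(t)+C_1(1+|x(\tau)|^2)\Big].$$
The bracket has second moment at most $C_T$. The trajectory laws for two parameters have relative entropy at most $C_T\|\Theta-\Theta'\|^2$, which also bounds their squared Hellinger distance. By Cauchy–Schwarz, $\mathcal J_T(\pi,\cdot)$ is therefore $C_T$-Lipschitz, uniformly in $\pi$, after enlarging $C_T$.

Choose $T_k\le\sqrt k$, nondecreasing and tending to infinity so slowly that $T_kC_{T_k}\delta_k\to0$. Let $\pi_k$ minimize $\mathcal J_{T_k}(\cdot,\hat\Theta_k)$ to within $1/T_k$.

For large $T$, Algorithm 1 for the true modes is an admissible policy. By (11), it has $\mathbb E|x(\tau)|^2=O(1)$ and $\mathcal J_T\le J^++o(1)$ as $T\to\infty$. Hence, as $k\to\infty$,
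$$\mathcal J_{T_k}(\pi_k,\Theta)\le J^++o(1)+2C_{T_k}\|\hat\Theta_k-\Theta\|.$$
At most $T$ episodes begin before time $T$, and their $\tau_k$ sum to at most $T+2\sqrt T$. Their total expected cost is thus at most
$$(J^++o(1))T+4\sum_{k\le T}T_kC_{T_k}\delta_k=(J^++o(1))T.\qquad∎$$

## VIII. Examples

We first evaluate $\Psi_{ij}$ in two cases.

**Lemma VIII.1 (Explicit cost of a visible switch).** Fix a visible switch and omit its indices.

(i) If $F$ is Schur and $X=FXF^\top+I$, then $\Psi(\ell)/\ell\to2\operatorname{tr}(MX)/\operatorname{tr}(\Gamma X\Gamma^\top)$.

(ii) Suppose $F$ has a simple real eigenvalue $\varrho$, with eigenvector $f$, whose modulus exceeds $1$ and that of every other eigenvalue. Then
$$\frac{\Psi(\ell)}{\ell}=\frac{2f^\top Mf}{|\Gamma f|^2}\,\psi(\ln\ell)+o(1).$$
Here $\psi$ is continuous and nonconstant, with period $\omega=\ln\varrho^2$ and mean $(\varrho^2-1)/\omega$.

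*Proof.* By Lemma III.3, $\Phi(\ell)/\ell$ is uniformly integrable. Part (i) then follows from the ergodic theorem.

In (ii), $\Gamma f\ne0$ and $f^\top Mf>0$, since $F_{ii}$ and $F_{jj}$ are Schur. The vector $\varrho^{-t}y(t)$ converges almost surely to a nondegenerate Gaussian multiple of $f$. Hence $\mathcal I(t)\sim Z^2\varrho^{2t}$ for a centered nondegenerate Gaussian $Z$, and $\Phi(\ell)/\mathcal I(N(\ell))\to2f^\top Mf/|\Gamma f|^2$.

Since $\ln Z^2$ has a density, the formula holds with the continuous function
$$\psi(s)=\mathbb E\exp\big((\ln Z^2-s)\bmod\omega\big).$$
Integration over a period gives its mean. Its first Fourier coefficient is a nonzero multiple of Euler's gamma function at $\frac12-2\pi\mathrm i/\omega$, and so does not vanish. ∎

Take $n=m=1$, $p=2$, $Q=\frac12$, $R=1$ and $g_{12}=g_{21}=1$. Let $(A_1,B_1)=(1,1)$, so that $P_1=1$, $K_1=-\frac12$ and $F_{11}=\frac12$.

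*Reversal of the input.* Let $(A_2,B_2)=(1,-1)$. Both switches have $F=\frac32$, $\Gamma=1$ and $M=2$. Therefore
$$\mathcal E(\varepsilon)=\big(4\psi(\ln\ln(1/\varepsilon))+o(1)\big)\,\varepsilon\ln(1/\varepsilon).$$
The coefficient oscillates around $5/\ln(9/4)\approx6.17$ and has no limit.

*A silent switch.* Let $(A_2,B_2)=(0,-1)$. Then $F_{12}=F_{11}$, $\Delta_{12}=\frac12$ and $\iota_{12}=1$, while the reverse switch is visible. Therefore
$$\mathcal E(\varepsilon)=(1+o(1))\sqrt{\varepsilon/2}.$$
The silent switch never endangers stability. For small $\varepsilon$, it nevertheless costs far more than the destabilizing switches of the first example.

## IX. Conclusions

We have determined the order of the optimal cost of mode detection under slow hidden Markov switching with positive rates, for Gaussian noise and stabilizable modes with distinct optimal gains. One algebraic condition separates the orders $\varepsilon\ln(1/\varepsilon)$ and $\sqrt\varepsilon$. The leading term is exact for almost all systems, for all two-mode systems satisfying Assumption 1, and in the silent case with at most one silent successor per mode. It remains open when a mode has several silent successors, where the bounds in (4) differ by a factor of at most $\sqrt{p-1}$. It is also open when no switch is silent but one gain gives two other modes the same closed loop. Coinciding gains and output feedback are not treated.
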